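\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[square]{natbib}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\bt}{\bm{t}}
\newcommand{\bq}{\bm{q}}
\newcommand{\rank}{\mathrm{rank}}
\newcommand{\TRR}{\mathrm{TRR}}
\newcommand{\Envy}{\mathrm{Envy}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{Near-Optimal Capacity Expansion in Medical Residency Match\\ by Randomly Stopped Deferred Acceptance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies where to place $B$ extra seats in a residency match so that the resulting stable matching has the smallest total resident ranking. The problem is hard to approximate within a polynomial factor, and the existing methods have no nontrivial guarantee in polynomial time. We show that any constant slack in the budget reduces the factor to a constant. In every market, and for all $B$ and $\delta>0$ at once, an anytime method finds in near-linear time an expansion of at most $(1+\delta)B$ seats that is within a factor $1+9/\delta$ of the best expansion of $B$ seats. The method stops deferred acceptance at a random round and lets a random set of hospitals admit all of their applicants. If the budget has to hold only in expectation, the factor improves to $1+2/\delta+\varepsilon$, whereas $1+1/\delta-\varepsilon$ is NP-hard. The best achievable factor is therefore $1+\Theta(1/\delta)$. These guarantees assume that seats may go to any hospital. We prove that this is necessary: under hospital-wise limits, it is NP-hard to improve appreciably on adding no seats, even with a much larger budget.
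\end{abstract}

\section{Introduction}

This paper determines how well extra seats in a two-sided matching market can be allocated in polynomial time. Residency matches and school choice systems commonly run the deferred acceptance (DA) algorithm of \citet{gs} with fixed quotas. A policymaker who can fund $B$ more seats must decide which hospitals receive them. The decision is delicate, because one seat can prevent a long chain of rejections and thereby help many residents who never use it.

\citet{bobbio21} formulated the decision as the \emph{capacity expansion problem}, in which the total resident ranking is minimized subject to stability. They gave integer programs and two heuristics. \citet{abe} added hospital-wise limits to the model and proposed a Monte Carlo tree search that evaluates each candidate by DA. It can be stopped at any time and performs very well in their simulations. Its analysis, however, either exhausts the tree or rests on an assumption that the authors regard as very strong. The worst case looks discouraging: with $D$ residents, \citet{bobbio22} showed that the optimum is NP-hard to approximate within nearly $\sqrt{D}$. This leaves open whether any fast method can promise a good expansion in every market.

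We show that one can, if the budget has some slack and the seats may go to any hospital. With $(1+\delta)B$ seats, our method comes within a factor $1+O(1/\delta)$ of the optimum for $B$ seats. Its matching is exactly stable, nothing is assumed about the preferences, and its running time is that of polylogarithmically many runs of DA. To our knowledge, this is the first nontrivial worst-case guarantee for the problem in polynomial time. We then prove that the dependence on $\delta$ is optimal, and that hospital-wise limits rule out every guarantee of this kind. Table~\ref{tbl} lists the bounds.

\begin{table}[t]
\centering
\caption{Polynomial-time approximation factors for the total resident ranking, with $D$ residents and $H$ hospitals. Only the last row has hospital-wise limits.}
\label{tbl}
\begin{tabular}{lll}\toprule
Seats available & Achievable & NP-hard\\ \midrule
$(1+\delta)B$ & $1+9/\delta$ & $1+1/\delta-\varepsilon$\\
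$(1+\delta)B$ in expectation & $1+2/\delta+\varepsilon$ & $1+1/\delta-\varepsilon$\\
Any number, at a price per seat & $1+\sqrt2$ & $2-\varepsilon$\\
$B$ & $1+10B$ & $(D/2)^{(1-\varepsilon)/2}$ \citep{bobbio22}\\
$2^{\log^{1-\varepsilon}D}B$, with limits & $H$ (trivial) & $(1-\varepsilon)H$\\ \bottomrule
\end{tabular}
\end{table}

The analysis rests on two facts. First, whichever $B$ seats are added, at most $B$ of the rejections in each \emph{round} of DA are avoided. Second, under our method, a rejection that DA would make in round $j$ survives with a probability that decays geometrically in $j$. Summing over the rounds gives the guarantee. As a by-product, the numbers of rejections per round in one ordinary run of DA determine the whole trade-off between seats and ranking, up to constant factors.

Capacity changes have also been studied for other purposes, such as matching every resident \citep{chen}, obtaining a prescribed pair or matching \citep{gokhale}, and restoring stability in the presence of couples \citep{nguyen}. Interrupting DA is likewise an existing idea \citep{floreen,che}, which has been used to obtain \emph{almost} stable matchings for fixed quotas. Appendix~\ref{app:comparison} describes what we borrow from earlier work.

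\section{Problem Setup}

We follow the notation of \citet{abe}. There are $D$ residents and $H$ hospitals. Every resident $d$ has a strict order $\succ_d$ on all hospitals, and $\rank_d(h)\in\{1,\dots,H\}$ is the position of $h$ in it. Every hospital $h$ has a strict order $\succ_h$ on all residents and an integer quota $q_h\ge 0$. We assume $\sum_h q_h\ge D$, so that DA matches everybody. We write $x_+=\max\{x,0\}$.

\begin{remark}{\rm (Short lists)}\label{rem:dummy}
As usual, short lists are modeled by a dummy hospital of quota $D$, which each resident ranks right after the hospitals that she lists. No stable matching places her below it.
\end{remark}

An \emph{assignment} $M$ maps some of the residents to hospitals, possibly in excess of the quotas. We write $M(d)$ for the hospital of $d$ and $M(h)$ for the residents of $h$. A pair $(d,h)$ is an \emph{envy pair} if $d$ is assigned and $h\succ_d M(d)$. The assignment is \emph{fair} if, for every envy pair $(d,h)$, hospital $h$ prefers every member of $M(h)$ to $d$. A \emph{stable matching} is a fair assignment of all residents that respects the quotas and fills every envied hospital.

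An \emph{expansion} is a vector $\bt$ of nonnegative integers, and it uses $|\bt|=\sum_h t_h$ seats. Let $M_{\bt}$ be the stable matching that resident-proposing DA finds for the quotas $\bq+\bt$. Define
\[
\TRR(\bt)=\sum_d\rank_d(M_{\bt}(d)),\qquad \Envy(\bt)=\TRR(\bt)-D .
\]
The capacity expansion problem is to minimize the total resident ranking $\TRR(\bt)$ subject to $|\bt|\le B$. Hospital-wise limits $t_h\le b_h$ are absent until Theorem~\ref{thm:limits}.

\begin{prop}{\rm (Known hardness \citep[Theorem~3.1]{bobbio22})}
For every $\varepsilon>0$, it is NP-hard to approximate the capacity expansion problem within $(D/2)^{(1-\varepsilon)/2}$.
\end{prop}

The quantity $\Envy(\bt)$ counts the envy pairs of $M_{\bt}$. It is the sum of the potential envies by which \citet{abe} order the hospitals. Let $E^*(B)=\min_{|\bt|\le B}\Envy(\bt)$. A factor for $\Envy$ implies the same factor for $\TRR$, so we prove guarantees for $\Envy$ and hardness for $\TRR$.

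We compete against a policymaker with even more power, who may remove any $B$ residents from the market.

\begin{definition}{\rm (Benchmark)}
A \emph{$B$-benchmark} is a fair assignment that respects the original quotas $\bq$ and leaves at most $B$ residents unassigned. Let $E^-(B)$ be the least number of envy pairs of a $B$-benchmark.
\end{definition}

Unassigned residents have no envy pairs, so they count neither for the cost nor for fairness. Removing the residents in excess of $q_h$ from each hospital turns $M_{\bt}$ into a $|\bt|$-benchmark. Hence $E^-(B)\le E^*(B)$.

\section{Method}

This section presents \emph{randomly stopped deferred acceptance} (RSDA) and proves its guarantee.

We run DA in simultaneous rounds $j=1,2,\dots$. In each round, every resident applies to her favorite hospital among those that have not rejected her. The best $q_h$ applicants of hospital $h$ are \emph{held} (all of them, if there are fewer), and its other applicants are \emph{surplus}. For a set $R$ of hospitals, $\mathrm{DA}_R$ is the process in which the hospitals outside $R$ reject their surplus applicants at the end of each round, and the hospitals in $R$ reject nobody. Ordinary DA is $\mathrm{DA}_\emptyset$. We regard the process as continuing unchanged after its last rejection.

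Only surplus applicants are rejected, so a hospital always holds the best of those who have ever applied to it. In particular, in every round,
\begin{equation}\label{eq:held}
\text{if $d$ is surplus at $h$ or was rejected by $h$, then $h$ holds $q_h$ residents, all preferred to $d$.}
\end{equation}

RSDA has one parameter $p\in(0,1]$ and consists of three steps.

\medskip\noindent\textbf{Opening:} Put each hospital into $R$ independently with probability $p$.

\medskip\noindent\textbf{Deferring:} Independently draw an integer $\tau\ge0$ with $\Prob[\tau\ge j]=(1-p)^j$ for $j\ge1$. Run $\tau$ rounds of $\mathrm{DA}_R$.

\medskip\noindent\textbf{Closing:} Say that $h$ is \emph{closed} to $d$ if it has rejected $d$ or someone whom it prefers to $d$. Let $\mu$ assign every resident to her favorite hospital that is not closed to her. Output $t_h=(|\mu(h)|-q_h)_+$ and the stable matching $M_{\bt}$.

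\medskip
The proof of Proposition~\ref{prop:survival} shows that no resident runs out of hospitals. A run takes $O(DH)$ time, like DA itself, since we may skip the rounds after the last rejection.

The two random choices have different roles. The stopping time interrupts rejection chains that circulate among a few hospitals. The open hospitals catch residents who would otherwise fall far down their lists in the closing step.

\subsection{Rejections that a benchmark avoids}

Over a whole run of DA, a single seat may avoid arbitrarily many rejections. Within one round, it avoids at most one.

\begin{prop}{\rm (At most $B$ per round)}\label{prop:round}
Let $M$ be a $B$-benchmark whose set of envy pairs is $Z$. Consider any round of $\mathrm{DA}_R$, and let $a(d)$ be the hospital to which $d$ applies. Then at most $B$ surplus residents $d$ satisfy $(d,a(d))\notin Z$.
\end{prop}

\begin{proof}
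Let $F$ be the set of these residents. Let $A$ be the set of hospitals $h$ such that some member of $M(h)$ is now surplus at $h$ or was rejected by $h$ earlier. Let $G$ be the set of residents held by the hospitals in $A$. The sets $F$ and $G$ are disjoint, and $|G|=\sum_{h\in A}q_h$ by~\eqref{eq:held}.

If $d\in G$, then $a(d)$ prefers $d$ to a member of $M(a(d))$, again by~\eqref{eq:held}. Fairness of $M$ gives $(d,a(d))\notin Z$. Thus every $d\in F\cup G$ who is assigned in $M$ satisfies $M(d)\succeq_d a(d)$.

We claim that $M(d)\in A$ for every such $d$. If $M(d)\succ_d a(d)$, then $M(d)$ has rejected $d$. If $M(d)=a(d)$ and $d\in F$, then $d$ is surplus at $M(d)$. If $M(d)=a(d)$ and $d\in G$, then the claim holds by the definition of $G$.

Since $M$ respects the quotas and leaves at most $B$ residents unassigned, we get $|F|+|G|\le\sum_{h\in A}q_h+B$. Hence $|F|\le B$.
\end{proof}

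The case $B=0$ recovers the classical fact that DA dominates every fair assignment of all residents that respects the quotas \citep{balinski}. The assignment $\mu$ of the closing step is fair: if $d$ envies $h$, then $h$ is closed to $d$ and to everyone whom it ranks below $d$. It also respects the quotas $\bq+\bt$. Therefore
\begin{equation}\label{eq:dominate}
\text{every envy pair of $M_{\bt}$ is an envy pair of $\mu$.}
\end{equation}

\subsection{Rejections that survive}

\begin{prop}{\rm (Geometric discounting)}\label{prop:survival}
If $(d,h)$ is an envy pair of $\mu$, then $h$ rejects $d$ in ordinary DA. If $h$ rejects $d$ in round $j$ of ordinary DA, then $(d,h)$ is an envy pair of $\mu$ with probability at most $(1-p)^{j+1}$.
\end{prop}

\begin{proof}
In $\mathrm{DA}_R$, resident $d$ has applied to $h$ by round $i$ if and only if all hospitals that she prefers to $h$ have rejected her by round $i-1$. Hospital $h$ has rejected $d$ by round $i$ if and only if $h\notin R$, and both $d$ and $q_h$ residents preferred to $d$ have applied to $h$ by round $i$. By induction on $i$, every rejection that $\mathrm{DA}_R$ makes by round $i$ is also made by round $i$ in ordinary DA.

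Let $m=\rank_d(h)$, and suppose that the first $m$ hospitals of $d$ are all closed to her. Then $\tau\ge1$, and none of these hospitals is in $R$. In ordinary DA, each of them has rejected $d$ or a better resident by round $\tau$. By~\eqref{eq:held}, it rejects $d$ whenever she applies to it in round $\tau$ or later. Hence all $m$ hospitals reject $d$ in ordinary DA, which is the first claim. Since ordinary DA matches everybody, it also follows that some hospital is not closed to $d$.

Let $j$ be the round of ordinary DA in which $h$ rejects $d$. Note that $j\ge m$. If $j\ge\tau$, then $d$ is rejected in each of the rounds $\tau,\dots,j$, each time by a different one of her first $m$ hospitals. Thus $\tau\ge j-m+1$, which also holds if $j<\tau$.

An envy pair $(d,h)$ therefore requires two independent events: $R$ misses $m$ given hospitals, and $\tau\ge j-m+1$. Their joint probability is $(1-p)^m(1-p)^{j-m+1}$.
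\end{proof}

\subsection{Guarantee of the method}

A single run of RSDA competes with all budgets at once.

\begin{thm}\label{thm:main}
For every market, every $p\in(0,1]$, and every $B$, the output of RSDA satisfies
\[
\Ex\big[(|\bt|-B)_+\big]\le 2p\,E^-(B)
\qquad\text{and}\qquad
\Ex\big[(\Envy(\bt)-E^-(B))_+\big]\le \frac{B}{p}.
\]
\end{thm}

\begin{proof}
Fix an optimal $B$-benchmark $M$, let $Z$ be its set of envy pairs, and let $E=|Z|$.

By Proposition~\ref{prop:round}, each round of ordinary DA makes at most $B$ rejections outside $Z$. By~\eqref{eq:dominate} and Proposition~\ref{prop:survival}, the expected number of envy pairs of $M_{\bt}$ outside $Z$ is at most $\sum_{j\ge1}B(1-p)^{j+1}\le B/p$. This proves the second bound.

For the first bound, fix $R$ and let $\mathrm{DA}_R$ run forever. Let $s_j$ be the number of surplus residents in round $j$, including those at hospitals in $R$. Suppose that $d$ would be held by $h$ in round $\tau+1$. All hospitals that she prefers have rejected her, and $h$ is not closed to her by~\eqref{eq:held}. Hence $\mu(d)=h$, and so
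\[
|\bt|=D-\sum_h\min\{|\mu(h)|,q_h\}\le s_{\tau+1}.
\]

Let $X$ be the number of pairs $(d,h)\in Z$ with $h\in R$. Remove from $M$ every resident who appears in such a pair. The result is a $(B+X)$-benchmark whose envy pairs lie in $Z$ and involve no hospital of $R$. Apply Proposition~\ref{prop:round} to it. In each round, all but $B+X$ of the surplus residents form a pair of $Z$ with a hospital outside $R$, and they are rejected. Thus $s_j\le B+X+z_j$, where $z_j$ is the number of pairs of $Z$ rejected in round $j$. No pair is rejected twice, so $\sum_j z_j\le E$.

We have shown that $(|\bt|-B)_+\le X+z_{\tau+1}$. Clearly $\Ex[X]=pE$. The time $\tau$ is independent of $R$ and takes each value with probability at most $p$, so $\Ex[z_{\tau+1}\mid R]\le pE$.
\end{proof}

The best value of $p$ depends on the unknown optimum, so the anytime version of the method tries a grid of values. A \emph{sweep} runs RSDA once for each $p\in\{1,1.02^{-1},1.02^{-2},\dots\}$ with $p\ge1/(9DH)$. We repeat sweeps and keep a list of the outputs, starting with $\bt=\bm 0$. The policymaker may stop at any time and take the best affordable entry.

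\begin{thm}\label{thm:anytime}
Let $B\ge1$ and $\delta>0$. After $n$ sweeps, with probability at least $1-(20/21)^n$, the list contains an expansion with
\[
|\bt|\le(1+\delta)B\qquad\text{and}\qquad \Envy(\bt)\le\Big(1+\frac9\delta\Big)E^-(B).
\]
After $O(DH\log^2(DH))$ time, this holds for all $B$ and $\delta$ simultaneously with probability at least $1-1/(DH)$.
\end{thm}

\begin{proof}
Let $E=E^-(B)\le DH$. Since $|\bt|$ is an integer, the claim for $\delta=1/(2B)$ implies the claim for smaller $\delta$. We may thus assume $\delta B\ge1/2$.

The run with $p=1$ is deterministic and gives everyone her first choice. It uses at most $\min\{D,B+2E\}$ seats by Theorem~\ref{thm:main}. This settles the cases $B\ge D$ and $\delta B\ge4.2E$.

Otherwise, the grid contains a value $p$ with $\delta B/(1.02\cdot4.2E)\le p\le\delta B/(4.2E)$. By Theorem~\ref{thm:main} and Markov's inequality, a run with this $p$ satisfies
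\begin{equation}\label{eq:event}
|\bt|\le B+4.2pE\qquad\text{and}\qquad\Envy(\bt)\le E+2.1B/p
\end{equation}
with probability at least $1-2/2.1=1/21$. These bounds imply the claim, because $2.1\cdot1.02\cdot4.2<9$.

The event~\eqref{eq:event} involves $\delta$ only through $p$. By a union bound over $B<D$ and the grid, $O(\log(DH))$ sweeps suffice for the simultaneous statement.
\end{proof}

\begin{cor}{\rm (Other forms of the budget)}\label{cor:forms}
Fix $\delta,\varepsilon>0$. Given $B\ge1$ or a price $\lambda>0$ per seat, each of the following can be achieved in randomized polynomial time:
\begin{enumerate}
\item $|\bt|\le B$ and, with high probability, $\Envy(\bt)\le(1+10B)E^*(B)$;
\item $\Ex|\bt|\le(1+\delta)B$ and $\Ex[\Envy(\bt)]\le(1+2/\delta+\varepsilon)E^*(B)$;
\item $\Ex[\Envy(\bt)+\lambda|\bt|]\le(1+\sqrt2)\min_{\bt'}\big(\Envy(\bt')+\lambda|\bt'|\big)$, by a single run.
\end{enumerate}
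\end{cor}

\begin{proof}
For (1), apply Theorem~\ref{thm:anytime} with slack $0.9/B$.

For (2), let $E=E^-(B)$. If the run with $p=1$ uses at most $(1+\delta)B$ seats, return it. Otherwise $2E>\delta B$, and in particular $E\ge1$. Fix a small constant $\eta>0$. Among the first $O(\log(DH))$ powers of $1-\eta$, some $p$ lies between $(1-\eta)^2$ and $1-\eta$ times $\delta B/(2E)$. For this $p$, Theorem~\ref{thm:main} gives
\[
\Ex|\bt|\le(1+\delta)B-\eta\delta,\qquad \Ex[\Envy(\bt)]\le E+\frac{2E}{(1-\eta)^2\delta}.
\]
Draw polynomially many samples for each power. By Hoeffding's inequality, all empirical means of $|\bt|$ and $\Envy(\bt)$ are accurate to $\eta\min\{1,\delta\}$, except with probability $\eta/(DH)$. Among the powers whose empirical mean of $|\bt|$ is at most $(1+\delta)B$, choose the one with the least mean envy, and return one of its samples uniformly at random. If there is none, return $\bm0$. This proves (2) when $\eta$ is small enough.

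For (3), let the optimal $\bt'$ have $B$ seats and envy $E$, and take $p=\min\{1,1/(\sqrt2\lambda)\}$. If $p<1$, the expected cost is at most $E+B/p+\lambda(B+2pE)=(1+\sqrt2)(E+\lambda B)$. If $p=1$, there is no envy, and the cost is at most $\lambda(B+2E)\le\lambda B+\sqrt2E$.
\end{proof}

The value of extra seats can also be estimated without evaluating any expansion. Let $r_j$ be the number of rejections in round $j$ of ordinary DA, and define
\[
\Phi(B)=\sum_{j\ge1}(r_j-B)_+ .
\]

\begin{cor}{\rm (Rejection profile)}
In every market and for every $B\ge1$,
\[
\tfrac1{20}E^*(4B)\le\Phi(B)\le E^*(B).
\]
\end{cor}

\begin{proof}
By Proposition~\ref{prop:round}, at least $(r_j-B)_+$ rejections of round $j$ are envy pairs of any given $B$-benchmark. Hence $\Phi(B)\le E^-(B)\le E^*(B)$.

Let $k$ be the first round with $r_k\le2B$. By~\eqref{eq:held}, the residents held in that round form a $2B$-benchmark. It has at most $\sum_{j<k}r_j\le2\Phi(B)$ envy pairs. Theorem~\ref{thm:anytime} with $\delta=1$ gives $E^*(4B)\le10E^-(2B)\le20\Phi(B)$.
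\end{proof}

\begin{remark}{\rm (Scope)}
The bound $\Phi(B)$ certifies the quality of the output of any method, including tree search, and it remains a lower bound under hospital-wise limits. Our factors concern the total ranking or envy, and not the improvement over $\bt=\bm0$. They are therefore most informative when $B$ seats can remove a substantial part of the envy.
\end{remark}

\section{Evaluation}

This section evaluates RSDA theoretically, by comparing it with all polynomial-time methods. The first result shows that the term $2/\delta$ in Corollary~\ref{cor:forms} cannot be reduced by more than half.

\begin{thm}\label{thm:lower}
Fix rational $\delta,\varepsilon>0$. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm guarantees
\[
\Ex|\bt|\le(1+\delta)B\qquad\text{and}\qquad\Ex[\TRR(\bt)]\le\Big(1+\frac1\delta-\varepsilon\Big)\min_{|\bt'|\le B}\TRR(\bt').
\]
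A deterministic algorithm with this guarantee implies $\mathrm P=\mathrm{NP}$. Moreover, given $\lambda$, minimizing $\TRR(\bt)+\lambda|\bt|$ within a factor $2-\varepsilon$ is NP-hard. These claims hold even if all hospitals rank the residents identically and the residents' lists have constant length.
\end{thm}

The proof is in Appendix~\ref{app:lower}. Together, Theorems~\ref{thm:anytime} and~\ref{thm:lower} show that the best factor with $(1+\delta)B$ seats is $1+\Theta(1/\delta)$, both for small and for large $\delta$.

RSDA may give many seats to one hospital. It is natural to ask for a variant that obeys the limits $t_h\le b_h$ of \citet{abe}. Since ranks lie between $1$ and $H$, adding no seats is already within a factor $H$ of the optimum. Under limits, this is essentially the best possible.

\begin{thm}\label{thm:limits}
Fix $\varepsilon\in(0,1)$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm always returns an expansion that obeys the limits, uses at most $2^{\log^{1-\varepsilon}D}B$ seats, and has total ranking at most $(1-\varepsilon)H$ times that of the best expansion that obeys the limits and the budget $B$. This holds even if every $b_h$ is $0$ or $\infty$.
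\end{thm}

The proof is in Appendix~\ref{app:limits}. It also excludes randomized algorithms with constant success probability, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Both reductions use hospitals of quota zero only for convenience. Giving each of them one seat, and one new top-ranked resident who ranks it first, adds at most $H$ to the total ranking. This is negligible in both proofs.

\section{Conclusion}

This paper shows that the polynomial inapproximability of capacity expansion depends on an exact budget. With slack $\delta$, the best factor is $1+\Theta(1/\delta)$, and a small modification of DA attains it in near-linear time. With hospital-wise limits, even a large slack does not help. Questions for future work include (1) the exact coefficient of $1/\delta$, (2) conditions on the limits under which a guarantee survives, and (3) whether a strategy-proof mechanism can achieve a similar trade-off.

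\appendix

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

A Label Cover instance consists of a bipartite graph, a set of labels, and a set of allowed label pairs for each edge. We use the following consequence of the PCP and parallel repetition theorems \citep{almss,raz,feige}. For every $\zeta>0$ there is an integer $c$ such that, among instances with maximum degree at most $c$ and at most $c$ labels, it is NP-hard to distinguish two cases:
\begin{itemize}
\item YES: some labeling of the vertices satisfies all edges;
\item NO: every labeling satisfies at most a $\zeta$ fraction of the edges.
\end{itemize}

Let $K$ be a large integer and take $\zeta=K^{-7}$. Asymptotic notation refers to $K\to\infty$ with $\delta$ fixed, uniformly in the instance. For an instance with $n$ edges, set
\[
\Lambda=c^4K^4,\qquad N=n\cdot\Lambda!,\qquad B=(1+2/K)N,\qquad U=\Lambda N/K .
\]

\paragraph{The market.}
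There are $\Lambda$ \emph{padding hospitals}, a \emph{label hospital} for each edge and each of its allowed pairs, and the dummy of Remark~\ref{rem:dummy}. All quotas except the dummy's are zero. There are three kinds of residents.
\begin{itemize}
\item \emph{Movers.} For every edge and every ordering of the padding hospitals, one mover lists the at most $c^2$ label hospitals of the edge, followed by the padding hospitals in that ordering. There are $N$ movers.
\item \emph{Blockers.} For every vertex $v$ and label $\ell$, there are $\deg(v)\Lambda!/K$ blockers, who list the at most $c^2$ label hospitals that give $v$ the label $\ell$. There are at most $2cN/K$ blockers.
\item \emph{Guards.} Every set of $K$ padding hospitals is listed, in any order, by $N/\big(K\binom{\Lambda-1}{K-1}\big)$ guards. This is an integer because $K$ divides $\Lambda$. There are $U/K$ guards. Each padding hospital is listed by $N/K$ of them, and each pair of padding hospitals by at most $N/\Lambda$.
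\end{itemize}
All hospitals use the same order, with the movers last. For fixed $K$, the market has polynomial size and lists of constant length. Call a resident \emph{seated} if she is not at the dummy. At most $|\bt|$ residents are seated in $M_{\bt}$. Define
\[
\Psi(\bt)=\frac{\TRR(\bt)}{U}+\frac{|\bt|}{\delta^2N},\qquad \psi=\Big(1+\frac1\delta\Big)^2 .
\]

\paragraph{YES instances.}
Fix a satisfying labeling. Assign every resident to her favorite among the dummy and the label hospitals that agree with the labeling. Only empty hospitals are envied, so this assignment is fair. It seats $N$ movers and $2N/K$ blockers, and therefore needs $B$ seats. DA dominates it once those seats are added. Hence
\begin{equation}\label{eq:yes}
\min_{|\bt|\le B}\TRR(\bt)\le c^2N+(c^2+1)\frac{2cN}{K}+(K+1)\frac UK=(1+o(1))U .
\end{equation}

\paragraph{NO instances.}
We show that every expansion, of any size, satisfies
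\begin{equation}\label{eq:no}
\Psi(\bt)\ge\psi-o(1).
\end{equation}
We may assume $|\bt|\le(1+\delta)^2N$ and $\TRR(\bt)\le\psi U$, since otherwise one term of $\Psi$ already exceeds $\psi$. Call a hospital other than the dummy \emph{used} if it admits a mover in $M_{\bt}$. By fairness, every blocker or guard who lists a used hospital is seated.

We first show that label hospitals serve few edges. Let $L_v$ be the set of labels that used label hospitals give to $v$. Counting seated blockers gives, for large $K$,
\[
\sum_{\text{edges }uv}(|L_u|+|L_v|)=\sum_v\deg(v)|L_v|\le\frac{K|\bt|}{\Lambda!}\le K^2n .
\]
So at most $n/K$ edges have $|L_u|+|L_v|>K^3$. Label each vertex $v$ independently and uniformly from $L_v$, or arbitrarily if $L_v$ is empty. Every other edge with a used label hospital is satisfied with probability at least $K^{-6}$. There are thus at most $\zeta K^6n=n/K$ such edges. In total, at most $2n/K$ edges have a used label hospital.

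Next we count seats. Let $J$ be the set of used padding hospitals, let $x=(|J|+1)/K$, and let $k=\min\{|J|,K^2\}$. By inclusion--exclusion over $k$ members of $J$, the number of seated guards is at least
\[
\frac{kN}{K}-\binom k2\frac N\Lambda\ge\Big(1-\frac1K\Big)\frac{kN}{K}.
\]
Since $|\bt|=O(N)$, we have $k=O(K)$. Hence $k=|J|$ for large $K$, and $x=O(1)$. An unseated mover has rank above $\Lambda$, so at most $\psi U/\Lambda=o(N)$ movers are unseated. Adding up seated movers and guards gives
\[
|\bt|\ge(1-o(1))(1+x)N .
\]

Finally we count ranks. At least $U/K-|\bt|$ guards are unseated, each with rank $K+1$. They contribute at least $(1-o(1))U$. Now consider an edge without a used label hospital. The rank of each of its movers is at least the position of the first member of $J$ in her ordering, which we take to be $\Lambda+1$ if $J$ is empty. The average of this position over all orderings is $(\Lambda+1)/(|J|+1)$. The movers therefore contribute at least $(1-2/K)N\Lambda/(|J|+1)=(1-2/K)U/x$.

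Combining the counts and using $1/x+x/\delta^2\ge2/\delta$, we obtain
\[
\Psi(\bt)\ge(1-o(1))\Big(1+\frac1x+\frac{1+x}{\delta^2}\Big)\ge(1-o(1))\psi,
\]
which is~\eqref{eq:no}.

\paragraph{Distinguishing the cases.}
On a YES instance, an algorithm as in the theorem achieves
\[
\Ex[\Psi(\bt)]\le1+\frac1\delta-\varepsilon+\frac{1+\delta}{\delta^2}+o(1)=\psi-\varepsilon+o(1)
\]
by~\eqref{eq:yes}. Fix $K$ so that the error terms here and in~\eqref{eq:no} are at most $\varepsilon/4$. By Markov's inequality, the event $\Psi(\bt)<\psi-\varepsilon/2$ has probability at least a positive constant on YES instances. It is impossible on NO instances, and it can be checked by running DA. Hence $\mathrm{NP}=\mathrm{RP}$, or $\mathrm P=\mathrm{NP}$ if the algorithm is deterministic.

For the priced objective, take $\delta=1$ and $\lambda=U/N$, so that $\TRR(\bt)+\lambda|\bt|=U\Psi(\bt)$. Its minimum is at most $(2+o(1))U$ on YES instances and at least $(4-o(1))U$ on NO instances. \qed

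\section{Proof of Theorem~\ref{thm:limits}}\label{app:limits}

The \emph{weight} of a truth assignment is its number of true variables. \citet{dinur} proved that, for every $\varepsilon'>0$, it is NP-hard to approximate the least weight of a satisfying assignment of a monotone formula of size $\sigma$ within $2^{\log^{1-\varepsilon'}\sigma}$. We may take the formula to be a binary tree of AND and OR gates with $\sigma$ nodes, where $\sigma$ is large.

\paragraph{The market.}
Every list below is followed by the dummy, and unspecified parts of the orders are arbitrary. A \emph{private} resident of a hospital lists only that hospital.
\begin{itemize}
\item Each variable has a hospital with quota $0$ and no limit, which serves as the hospital of all leaves that carry the variable. It ranks $\sigma$ private residents first and the residents of its leaves next. All other hospitals have limit $0$.
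\item Each node $v$ has a resident $d_v$, who lists the hospital of $v$ and then the hospital of its parent. For the root, the second entry is a special hospital $a$.
\item Each gate $v$ has a hospital of quota $2$. It ranks the residents of its two children first, then one private resident if $v$ is an AND gate, and then $d_v$.
\item There are two hospitals $a,a'$ of quota $Q=\sigma^3$, and $\sigma^2$ padding hospitals of quota $0$. A first group of $Q$ residents lists $a$, the padding hospitals, and $a'$. A second group of $Q$ residents lists $a'$, the padding hospitals, and $a$. Hospital $a$ ranks $d_{\mathrm{root}}$ first, then the second group, then the first group. Hospital $a'$ ranks the first group and then the second.
\end{itemize}
Thus $D=O(\sigma^3)$ and $H\le\sigma^2+\sigma+3$. There are $O(\sigma^2)$ residents outside the two groups, each with rank at most $3$ in any stable matching.

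\paragraph{The gates.}
Fix an expansion that obeys the limits, and call a node $v$ \emph{active} if $d_v$ gets her first choice. By stability, the resident of an inactive child occupies a seat at the hospital of her parent. The number of seats left there is therefore the number of active children. It follows that an OR gate is active if and only if some child is active. At an AND gate the private resident takes the first free seat, so the gate is active if and only if both children are.

A leaf can be active only if its variable receives more than $\sigma$ seats, and it is active if the variable receives $2\sigma$ seats. Consequently, a satisfying assignment of weight $w$ yields an expansion of $2\sigma w$ seats with an active root. Conversely, if the root is active, then the variables with more than $\sigma$ seats form a satisfying assignment of weight at most $|\bt|/\sigma$.

\paragraph{The two groups.}
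If the root is active, then $d_{\mathrm{root}}$ never applies to $a$, and both groups get their first choices. In this case $\TRR(\bt)\le2Q+O(\sigma^2)$.

Otherwise $d_{\mathrm{root}}$ occupies a seat of $a$. Let $y$ and $y'$ be the numbers of residents of the first and second group who get their first choice. The other $Q-y$ residents of the first group are at $a'$, so $y'\le y$. If $y>0$, then stability places the other $Q-y'$ residents of the second group at $a$. This would give $a$ a load of $1+y+Q-y'>Q$. Hence $y=y'=0$, and $\TRR(\bt)\ge2Q\sigma^2$.

The ratio between the two cases is $(1-O(1/\sigma))H$, which exceeds $(1-\varepsilon)H$ for large $\sigma$.

\paragraph{The reduction.}
Run the assumed algorithm with $B=2\sigma w$ for each $w=1,\dots,\sigma$. When $w$ is the least weight of a satisfying assignment, the output must have an active root. It then yields a satisfying assignment of weight at most
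\[
2\cdot2^{\log^{1-\varepsilon}D}\,w\le2^{\log^{1-\varepsilon/2}\sigma}\,w
\]
for large $\sigma$. This implies $\mathrm P=\mathrm{NP}$. \qed

\section{Comparison with Existing Theoretical Results}\label{app:comparison}

\citet{floreen} show that, when all lists have bounded length, a constant number of rounds of DA gives an almost stable matching. Their proof averages the lost edges over the rounds, and our bound on $z_{\tau+1}$ is an argument of the same kind. The difference is that we charge rejections to the envy of an unknown optimal solution, which gives a relative guarantee for lists of any length. \citet{che} interrupt DA by a circuit breaker to limit the effect of long rejection chains, and they obtain asymptotic efficiency and stability in random markets. The counting in Proposition~\ref{prop:round} follows the classical way of comparing two matchings, as in \citet{sotomayor}. We apply it to an intermediate state of DA.

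\citet{chen} prove that the least number of seats needed for a stable matching of all residents has no constant-factor approximation unless $\mathrm P=\mathrm{NP}$. They note that their hardness carries over to reaching an exact target ranking. \citet{bobbio22} treat an exact budget. Each of these results fixes one of the two quantities, so both are consistent with Theorem~\ref{thm:anytime}, which relaxes the two together.

The label hospitals and blockers in Appendix~\ref{app:lower} follow the known connection between Label Cover and red-blue set cover \citep{carr}. The guards and padding hospitals are what produce the curve $1+1/\delta$. The simulation of gates by stable matchings, used in Appendix~\ref{app:limits}, goes back to \citet{mayr}.

\end{document}
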